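\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Sharp Convergence Rates and Parameter Ranges for the\\ Symplectic Proximal Point Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An acceleration of the proximal point algorithm speeds up a whole family of splitting methods. The Symplectic Proximal Point Algorithm of Yuan and Zhang has two parameters $r$ and $C$, and its squared residual is known to be $o(1/k^2)$ when $0<C<r-1$. We improve both the range and the rate without changing the algorithm. First, the rate $o(1/k^2)$ holds for all maximally monotone operators if and only if $C\le r-1$. Second, the algorithm adapts to an unknown H\"older error bound of exponent $\gamma$, without restarts. For $p=\gamma/(1-\gamma)<\min\{C,r-C\}$ the iterates converge strongly, and we find the exact worst-case order of the squared residual. It is $k^{-2-2p}$ when $r-C>1+p$. Third, for piecewise polyhedral operators the restriction on the parameters disappears: for all $r,C>0$ the iterates converge and the squared residual is $O(k^{-2-2\min\{r,C\}})$. For subdifferentials, the rate $o(1/k^2)$ holds for all $r\ge1$ and $C>0$.
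\end{abstract}

\section{Introduction}

Large problems in statistics and machine learning are commonly solved by splitting methods such as ADMM and PDHG. These methods apply the proximal point algorithm (PPA) \cite{rock} to a suitable monotone operator; see for instance \cite{eckstein}. A convergence theorem for an accelerated PPA therefore applies to all of them.

The squared residual of the PPA is $O(1/k)$ \cite{brezislions}. Halpern's anchoring improves this to $O(1/k^2)$ \cite{kim,lieder}, which is the best bound that holds uniformly over all instances \cite{park}. On each fixed instance one can do better. By discretizing ordinary differential equations (ODEs), Bo\c{t} and Nguyen \cite{botnguyen} obtained the Fast K-M algorithm, and Yuan and Zhang \cite{yz} obtained the Symplectic Proximal Point Algorithm (SPPA). Both have squared residual $o(1/k^2)$ and weakly convergent iterates. This paper strengthens the theorem of Yuan and Zhang.

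\subsection{Existing Results}

Throughout, $\hh$ is a real Hilbert space and $A:\hh\to2^{\hh}$ is a maximally monotone operator whose zero set $S$ is nonempty. Recall from \cite{bc} that $S$ is closed and convex, and that $J_A=(I+A)^{-1}$ and $I-J_A$ are firmly nonexpansive on $\hh$. Given $r,C>0$ and $z_0=x_0$, the SPPA computes, for $k\ge0$,
\begin{equation}\label{eq:sppa}
\tilde x_{k+1}=\frac{kx_k+rz_k}{k+r},\qquad x_{k+1}=J_A(\tilde x_{k+1}),\qquad z_{k+1}=z_k-\frac Cr a_{k+1},
\end{equation}
where $a_k:=\tilde x_k-x_k\in A(x_k)$ is the residual. For $C=r$ this is the PPA. The main theorem of \cite{yz} says that if $0<C<r-1$, then
\begin{equation}\label{eq:yz}
\begin{gathered}
k^2\norm{a_k}^2\to0,\qquad k\inner{a_k,x_k-x^*}\to0\quad\forall x^*\in S,\\
\text{and $\{x_k\}$, $\{z_k\}$ converge weakly to the same point of $S$.}
\end{gathered}
\end{equation}
At $C=r-1$, the last-iterate bound in \cite{yz} is only $\norm{a_k}^2\le r\,\dist(x_0,S)^2/k$.

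The closest later work is by Bo\c{t}, Chenchene and Fadili \cite{bcf}. They generalize Fast K-M to a family with parameters $1<\theta<\alpha-1$. The sequence $\{\tilde x_k\}$ follows their recursion with $\theta=1+C$ and $\alpha=1+r$, so their range is again $0<C<r-1$. At the edge $\theta=\alpha-1$ they show that the little-$o$ rate \emph{fails} for their ODE, and they leave its general behavior open.

Stronger conclusions have been reached by changing the algorithm. Zhang, Zhou and Zhang \cite{sahm} add a Tikhonov term and obtain strong convergence with the rate $o(1/k^2)$. Zhang \cite{asppa} chooses the weights of the SPPA adaptively, still with $C<r-1$, and obtains linear convergence for strongly monotone operators. Park and Ryu \cite{park} obtain the rate $O(k^{-2/(1-\gamma)})$ for operators with $\inner{a,x-x^*}\ge\mu\norm{x-x^*}^{1+1/\gamma}$ for $a\in A(x)$, using scheduled restarts. In convex minimization, Nesterov's dynamics is known to gain polynomial factors from growth conditions without restarts \cite{su,adr}. Our Theorem \ref{thm:holder} is a counterpart of this phenomenon for monotone inclusions, where no objective function is available.

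We use three known tools. The first combines Lemma 2.47 and Proposition 20.38(ii) of \cite{bc}.

\begin{proposition}\label{prop:opial}
Suppose that $a_k\in A(x_k)$, $a_k\to0$, $z_k-x_k\to0$, and $\norm{z_k-x^*}$ converges for each $x^*\in S$. Then $\{x_k\}$ and $\{z_k\}$ converge weakly to the same point of $S$.
\end{proposition}

We call $A$ \emph{piecewise polyhedral} if $\dim\hh<\infty$ and the graph of $A$ is a finite union of convex polyhedra.

\begin{proposition}[Robinson \cite{robinson}]\label{prop:robinson}
If $A$ is piecewise polyhedral, there are $\kappa,\delta>0$ such that $\dist(x,S)\le\kappa\norm a$ whenever $a\in A(x)$ and $\norm a\le\delta$.
\end{proposition}

The third tool is a form of Chung's lemma \cite{chung}. It follows by multiplying the hypothesis by $(k+1+r)^\alpha$ and summing.

\begin{proposition}\label{prop:chung}
Let $\alpha>0$ and $1\le m\le n$. If $\phi_k,\psi_k\ge0$ and $\phi_{k+1}\le e^{-\alpha/(k+r)}\phi_k+\psi_k$ for $m\le k<n$, then
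\[
n^\alpha\phi_n\le(2+r)^\alpha\Big(m^\alpha\phi_m+\sum_{k=m}^{n-1}k^\alpha\psi_k\Big).
\]
\end{proposition}

\subsection{Our Motivations and Contributions}

The experiments in \cite{yz} show more than \eqref{eq:yz} explains. All comparisons with other methods use $C=r-1$, which \eqref{eq:yz} excludes. Convergence becomes faster as $C$ and $r$ grow, although the exponent in \eqref{eq:yz} is fixed. On a LASSO problem the method even works with $r=2$ and $C=20$. Yuan and Zhang ask what happens for $r<1$ or $C>r-1$, and whether the convergence can be exponential.

To describe our answers, put
\[
b:=r-C,\qquad c:=\min\{r,C\},\qquad t_k:=k+r.
\]
We say that $A$ has an \emph{error bound of exponent} $\gamma\in(0,1]$ if for every bounded set $U$ there is $\kappa$ such that
\begin{equation}\label{eq:eb}
\dist(x,S)\le\kappa\norm a^\gamma\qquad\forall x\in U,\ a\in A(x).
\end{equation}
This is weaker than the growth condition in \cite{park}, and it allows $S$ to have many points. For $p\ge0$, define
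\begin{equation}\label{eq:rho}
\rho_p(k):=\begin{cases}k^{-2-2p},&b>1+p,\\ k^{-2-2p}\log k,&b=1+p,\\ k^{-1-p-b},&b<1+p.\end{cases}
\end{equation}
We prove the following statements about \eqref{eq:sppa}.
\begin{enumerate}
\item The conclusion \eqref{eq:yz} holds for all $A$ and $x_0$ if and only if $C\le r-1$. For $r-1<C<r$ the sharp rate is $\norm{a_k}^2=o(k^{-1-b})$ (Theorems \ref{thm:general} and \ref{thm:sharp}).
\item Under \eqref{eq:eb} with $p=\gamma/(1-\gamma)<\min\{C,b\}$, the iterates converge strongly and $\norm{a_k}^2=O(\rho_p(k))$. All three orders in \eqref{eq:rho} are attained, including the logarithm (Theorems \ref{thm:holder} and \ref{thm:sharp}). The first one equals the restarted rate $k^{-2/(1-\gamma)}$ of \cite{park}.
\item If $A$ is piecewise polyhedral or strongly monotone, then for \emph{all} $r,C>0$ the iterates converge strongly and $\norm{a_k}^2=O(k^{-2-2c})$ (Theorems \ref{thm:all} and \ref{thm:poly}). Every test problem in \cite{yz} is piecewise polyhedral. For $C<r$ this order is attained by $A=I$, so exponential convergence fails.
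\item If $A$ is a subdifferential, then \eqref{eq:yz} holds for all $r\ge1$ and $C>0$ (Theorem \ref{thm:convex}).
\end{enumerate}
The Lyapunov analysis of \cite{yz} applies monotonicity to consecutive iterates, and to an iterate and a zero. For the first two statements we also compare $x_k$ with $x_{k-h}$ for large lags $h$, adapting the time-shift comparison familiar from contraction semigroups \cite{brezis}. For the third we construct substitutes for an objective function.

\section{Continuous Time Perspective}

This section explains where the exponents come from. It is motivation only, and no proof depends on it. Let $0<C<r$. Up to a lower-order term, the ODE of \cite{yz} is $\dot X=-A(X)+\frac rt(Z-X)$, $\dot Z=-\frac CrA(X)$. With $Y=(rZ-CX)/b$ it becomes
\[
\dot X=-A(X)+\frac bt(Y-X),\qquad\dot Y=\frac Ct(X-Y).
\]
Thus $X$ is anchored at a running average of its own past. For $b=1+C$, this form and its quadratic energy appear in \cite{sahm}. For the rotation $A=i\omega$ on $\mathbb C$, the solution is proportional to
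\[
\int_0^1s^C(1-s)^{b-1}e^{-i\omega ts}\,\dd s .
\]
The endpoint $s=0$ contributes a slow term of size $(\omega t)^{-1-C}$. This term limits the rate even on well-conditioned problems. The endpoint $s=1$ contributes an oscillating term of size $(\omega t)^{-b}$. At $b=1$, it is the obstruction found in \cite{bcf}.

In discrete time the resolvent multiplies the oscillating term by $(1+\omega^2)^{-k/2}$, so only frequencies up to $k^{-1/2}$ survive. An error bound limits the amplitude at frequency $\omega$ to about $\omega^p$. Summing the squared residuals $\omega^{2+2p}(\omega k)^{-2b}$ over dyadic $\omega\in[k^{-1},k^{-1/2}]$ gives \eqref{eq:rho}. We will show that nonlinear operators do no worse.

\section{Symplectic Proximal Point Algorithm}

From now on, all sequences come from \eqref{eq:sppa}. The letter $K$ denotes a positive constant that may change from line to line. It may depend on $A,x_0,x^*,r,C$ and on fixed exponents. It never depends on the iteration indices or on the auxiliary quantities $h,\ell,\eps,M$. We write $K_\eps$ when dependence on $\eps$ is allowed, and $s^+:=\max\{s,0\}$.

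\subsection{Basic Estimates}

In this subsection $r,C>0$ are arbitrary. For $k\ge1$, let
\begin{gather*}
u_k:=\tilde x_k-x_{k-1},\qquad v_k:=x_k-x_{k-1},\qquad \eta_k:=u_{k+1}-u_k,\qquad d_k:=\dist(x_k,S),\\
H_k:=\norm{u_k}^2+\norm{v_k}^2,\qquad q_k:=\inner{a_{k+1}-a_k,\tilde x_{k+1}-\tilde x_k}^{1/2}.
\end{gather*}
Firm nonexpansiveness gives $\norm{a_{k+1}-a_k}\le q_k$. Since $a_k=u_k-v_k$, we have $\norm{a_k}^2\le2H_k$, so it suffices to estimate $H_k$. From $t_ku_{k+1}=r(z_k-x_k)$ we obtain
\begin{equation}\label{eq:rec}
t_ku_{k+1}-t_{k-1}u_k=-Cu_k-bv_k,\qquad\text{equivalently}\qquad t_k\eta_k=-(1+C)a_k-(1+r)v_k.
\end{equation}
In particular,
\begin{equation}\label{eq:eta}
\norm{\eta_k}\le K\sqrt{H_k}/k,\qquad\norm{v_{k+1}-v_k}\le q_k+K\sqrt{H_k}/k.
\end{equation}

\begin{lemma}\label{lem:H}
Let $\lambda:=1+C+|b|$. For $k\ge1$,
\begin{align}
H_{k+1}+q_k^2&\le(1+K/k)H_k,\label{eq:H1}\\
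H_{k+1}+\frac12q_k^2+\frac{2\lambda}k\inner{a_{k+1},v_{k+1}}&\le\Big(1-\frac{2+2c}k+\frac K{k^2}\Big)H_k.\label{eq:H2}
\end{align}
Consequently,
\begin{equation}\label{eq:quasi}
H_k\le KH_j\qquad\text{whenever }1\le j\le k\le2j.
\end{equation}
\end{lemma}
\begin{proof}
We have $v_k+\eta_k=\tilde x_{k+1}-\tilde x_k=v_{k+1}+(a_{k+1}-a_k)$ and $\inner{a_{k+1}-a_k,v_{k+1}}\ge0$. Hence $\norm{v_{k+1}}^2+q_k^2\le\norm{v_k+\eta_k}^2$, and
\[
H_{k+1}+q_k^2\le H_k+2\inner{u_k+v_k,\eta_k}+2\norm{\eta_k}^2 .
\]
With \eqref{eq:eta}, this gives \eqref{eq:H1} and then \eqref{eq:quasi}. Next, $H_k=\norm{a_k}^2+2\norm{v_k}^2+2\inner{a_k,v_k}$ and $\lambda=1+r+2C-2c$. So \eqref{eq:rec} yields
\begin{align*}
t_k\inner{u_k+v_k,\eta_k}&=-(1+C)\norm{a_k}^2-2(1+r)\norm{v_k}^2-(3+r+2C)\inner{a_k,v_k}\\
&\le-(1+c)H_k-\lambda\inner{a_k,v_k}.
\end{align*}
Replacing $1/t_k$ by $1/k$ costs at most $KH_k/k^2$. Finally, \eqref{eq:eta} and \eqref{eq:H1} give
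\[
\frac{2\lambda}k\big|\inner{a_{k+1},v_{k+1}}-\inner{a_k,v_k}\big|\le\frac Kkq_k\sqrt{H_k}+\frac K{k^2}H_k\le\frac12q_k^2+\frac K{k^2}H_k .
\]
Together these estimates prove \eqref{eq:H2}.
\end{proof}

The dissipation $q_k^2$ lets us recover $v_k$ from its averages.

\begin{lemma}\label{lem:smooth}
For integers $1\le h\le n$,
\[
H_{2n}\le K\Big(\frac{h^2}nH_n+\max_{n\le k\le2n}\norm{u_k}^2+\frac1{h^2}\max_{n+h\le k\le2n}\norm{x_k-x_{k-h}}^2\Big).
\]
\end{lemma}
\begin{proof}
Summing \eqref{eq:H1} and using \eqref{eq:eta} and \eqref{eq:quasi}, we get $\sum_{k=n}^{2n-1}\norm{v_{k+1}-v_k}^2\le KH_n$. The range of summation contains at least $n/(2h)$ disjoint blocks $\{j,\dots,j+h-1\}$. On one of them the sum is at most $KhH_n/n$. For this $j$, the Cauchy--Schwarz inequality gives $\norm{v_i-v_j}^2\le Kh^2H_n/n$ for $j<i\le j+h$. The mean of these $v_i$ is $(x_{j+h}-x_j)/h$. Therefore
\[
\norm{v_j}^2\le2h^{-2}\norm{x_{j+h}-x_j}^2+Kh^2H_n/n .
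\]
The claim follows from $H_{2n}\le KH_j$.
\end{proof}

When $b\ne0$, put $y_k:=(rz_k-Cx_k)/b$ and $e_k:=y_k-x_k=\frac rb(z_k-x_k)$. Then \eqref{eq:sppa} gives
\begin{equation}\label{eq:y}
u_{k+1}=\frac b{t_k}e_k,\qquad y_{k+1}=y_k-\frac C{t_k}e_k .
\end{equation}
For $x^*\in S$, we use the following variant of the auxiliary sequence $\G_1$ of \cite{yz}:
\begin{equation}\label{eq:E}
\E_k:=C\norm{x_k-x^*}^2+b\norm{y_k-x^*}^2=r\norm{z_k-x^*}^2+\frac{bC}r\norm{e_k}^2 .
\end{equation}

\begin{lemma}\label{lem:E}
If $b\neq0$, then for $k\ge0$,
\[
\E_{k+1}-\E_k=-\frac{bC}r\Big(1-\frac{k^2}{t_k^2}\Big)\norm{e_k}^2-C\norm{a_{k+1}}^2-2C\inner{a_{k+1},x_{k+1}-x^*}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:y}, $C\tilde x_{k+1}+by_{k+1}=rz_k$ and $y_{k+1}-\tilde x_{k+1}=ke_k/t_k$. The algebraic identity in \eqref{eq:E} therefore gives
\[
C\norm{\tilde x_{k+1}-x^*}^2+b\norm{y_{k+1}-x^*}^2=r\norm{z_k-x^*}^2+\frac{bC}r\frac{k^2}{t_k^2}\norm{e_k}^2 .
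\]
Substitute $\tilde x_{k+1}=x_{k+1}+a_{k+1}$ and expand.
\end{proof}

\subsection{General Maximally Monotone Operators}

For the rest of this section, assume $0<C<r$. Given a lag $h\ge1$, define for $k\ge h$
\begin{gather*}
\xi_k:=x_k-x_{k-h},\qquad\sigma_k:=\sum_{j=k-h+1}^ku_j,\qquad g_k:=C\sigma_k+hu_{k-h+1},\\
Q_k:=b\norm{\xi_k}^2-(1+C)\norm{\sigma_k}^2,\qquad\bar\eta_k:=\max_{k-h<j\le k}\norm{\eta_j}.
\end{gather*}

\begin{lemma}\label{lem:lag}
For $k\ge h$,
\begin{align}
\norm{\xi_{k+1}}&\le(1-b/t_k)\norm{\xi_k}+\norm{g_k}/t_k,\label{eq:lag1}\\
Q_{k+1}&\le(1-2b/t_k)Q_k+2\norm{g_k}^2/t_k+(2+b)h^3\bar\eta_k^2.\label{eq:lag2}
\end{align}
When $t_k\ge2b$, \eqref{eq:lag2} also holds with $Q^+$ in place of $Q$.
\end{lemma}
\begin{proof}
Let $\zeta:=u_{k+1}-u_{k+1-h}=\sigma_{k+1}-\sigma_k$. Nonexpansiveness of $J_A$ gives
\[
\norm{\xi_{k+1}}\le\norm{\tilde x_{k+1}-\tilde x_{k+1-h}}=\norm{\xi_k+\zeta}.
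\]
Summing \eqref{eq:rec} over the indices $k-h+1,\dots,k$ gives $t_k\zeta=-b\xi_k-g_k$. This proves \eqref{eq:lag1}. It also gives
\begin{align*}
Q_{k+1}-Q_k&\le2\inner{b\xi_k-(1+C)\sigma_k,\zeta}+b\norm\zeta^2\\
&=\frac2{t_k}\big(\norm{g_k}^2-b^2\norm{\xi_k}^2\big)+2\inner{hu_{k-h+1}-\sigma_k,\zeta}+b\norm\zeta^2 .
\end{align*}
Now use $b\norm{\xi_k}^2\ge Q_k$, $\norm\zeta\le h\bar\eta_k$ and $\norm{hu_{k-h+1}-\sigma_k}\le h^2\bar\eta_k$. The last assertion follows by taking positive parts.
\end{proof}

\begin{lemma}\label{lem:osc}
Let $p\ge0$ and $\tau\in(0,1)$ satisfy $p+\tau\le b$. If $n\ge2h$ and $\norm{e_j}\le Mj^{-p}$ for $h\le j\le n$, then
\[
\norm{x_n-x_{n-h}}\le KMn^{-p}(h/n)^\tau .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:y}, $\norm{\xi_{2h}}\le\norm{e_{2h}}+\norm{e_h}+\norm{y_{2h}-y_h}\le KMh^{-p}$, and $\norm{g_k}\le KMhk^{-1-p}$ for $2h\le k<n$. Applying Proposition \ref{prop:chung} to \eqref{eq:lag1} with $\alpha=p+\tau$, we get
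\[
n^{p+\tau}\norm{\xi_n}\le KM\Big(h^\tau+h\sum_{k\ge2h}k^{\tau-2}\Big)\le KMh^\tau.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weak}
We have $\sum_kk\norm{u_k}^2<\infty$, $\sum_k\inner{a_k,x_k-x^*}<\infty$ for $x^*\in S$, and $e_k\to0$. Moreover, $\{x_k\}$ and $\{z_k\}$ converge weakly to the same point of $S$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:E}, $\E_k$ is non-increasing, so $x_k$, $y_k$ and $e_k$ are bounded. Since $1-k^2/t_k^2\ge r/t_k$, the sequences $\norm{e_k}^2/t_k$, $\norm{a_k}^2$ and $\inner{a_k,x_k-x^*}$ are summable. By \eqref{eq:y}, so is $k\norm{u_k}^2$.

Lemma \ref{lem:osc} with $p=0$ and $\tau=\min\{b,1/2\}$, together with \eqref{eq:y}, gives $\norm{e_n-e_{n-h}}\le K(h/n)^\tau$ for $h\le n/2$. Suppose $\norm{e_n}\ge2\delta>0$ for infinitely many $n$. Then there is a fixed $\eps>0$ such that $\norm{e_k}\ge\delta$ on $[(1-\eps)n,n]$ for each such $n$. This contradicts $\sum_k\norm{e_k}^2/t_k<\infty$. Hence $e_k\to0$. By \eqref{eq:E}, $\norm{z_k-x^*}$ converges, and Proposition \ref{prop:opial} applies.
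\end{proof}

The next lemma converts a rate for $e_k$ into a rate for the residual.

\begin{lemma}\label{lem:transfer}
If $0\le p<b$ and $\norm{e_k}=O(k^{-p})$, then $H_k=O(\rho_p(k))$. In addition, $H_k=o(\rho_0(k))$ if $b\ne1$, and $H_k=O(k^{-2})$ if $b=1$.
\end{lemma}
\begin{proof}
Let $m_h:=\sup_{j\ge h}j^p\norm{e_j}$. This sequence is bounded, and $\norm{u_{k+1}}\le Km_kk^{-1-p}$. For the additional claims we take $p=0$, in which case $m_h\to0$ by Lemma \ref{lem:weak}.

Case 1: $b>1+p$. For $h=1$ we have $\xi_k=v_k$, $\sigma_k=u_k$ and $g_k=(1+C)u_k$. Proposition \ref{prop:chung} and \eqref{eq:lag1} give
\begin{equation}\label{eq:v}
n^b\norm{v_n}\le K\Big(1+\sum_{k<n}k^{b-1}\norm{u_k}\Big).
\end{equation}
Thus $\norm{v_n}=O(n^{-1-p})$, with $o$ in place of $O$ when $p=0$.

Case 2: $b=1+p$. Now \eqref{eq:v} gives $H_n=O(n^{-2b}\log^2n)$, so $\sum_kk^{2b}\norm{\eta_k}^2<\infty$ by \eqref{eq:eta}. Apply Proposition \ref{prop:chung} to \eqref{eq:lag2} with $h=1$, starting from an index with $t_k\ge2b$. This yields
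\[
n^{2b}\big(b\norm{v_n}^2-(1+C)\norm{u_n}^2\big)\le K\Big(1+\sum_{k<n}k^{2b-1}\norm{u_k}^2\Big).
\]
The right side is $O(\log n)$. When $p=0$, it is bounded by Lemma \ref{lem:weak}.

Case 3: $b<1+p$. Put $\beta:=1+p+b<2+2p$ and $h:=\lfloor\eps\sqrt n\rfloor$, where $\eps\in(0,1)$. For large $n$ and $n+h\le k\le2n$, Lemma \ref{lem:osc} with $\tau=b-p$ gives
\[
h^{-2}\norm{x_k-x_{k-h}}^2\le Km_h^2h^{2(b-p-1)}n^{-2b}\le K_\eps m_h^2n^{-\beta}.
\]
By Lemma \ref{lem:smooth},
\[
(2n)^\beta H_{2n}\le K\eps^2n^\beta H_n+Kn^{\beta-2-2p}+K_\eps m_h^2 .
\]
Fix $\eps$ with $K\eps^2\le1/2$. Then $n^\beta H_n$ is bounded along the powers of two, and it tends to zero along them when $p=0$. By \eqref{eq:quasi}, the same holds along all integers.
\end{proof}

\begin{theorem}[$o(1/k^2)$ rate up to the critical parameter]\label{thm:general}
Let $A$ be maximally monotone with $S\neq\emptyset$, and let $0<C<r$. Then
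\[
\norm{a_k}^2+\norm{x_k-x_{k-1}}^2=o\big(k^{-\min\{2,\,1+r-C\}}\big).
\]
In particular, \eqref{eq:yz} holds whenever $0<C\le r-1$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:transfer} gives the rate unless $b=1$. So let $b=1$. Then $H_k\le K/k^2$, and $\norm{\eta_k}\le K/k^2$ by \eqref{eq:eta}.

Step 1: A bound for each fixed lag. Fix integers $h\ge1$ and $\ell\ge2$, and put $m_h:=\sup_{j\ge h}\norm{e_j}$. If $k\ge\ell h$ and $k-h<j\le k$, then $j>k/2\ge h$. Hence $\bar\eta_k\le K/k^2$. Each $j$ belongs to at most $h$ such windows, so the Cauchy--Schwarz inequality gives
\[
\sum_{k\ge\ell h}k\norm{g_k}^2\le Kh^2\sum_{j>h}j\norm{u_j}^2 .
\]
Lemma \ref{lem:osc} gives $Q_{\ell h}^+\le\norm{\xi_{\ell h}}^2\le Km_h^2$. Applying Proposition \ref{prop:chung} to \eqref{eq:lag2} from the index $\ell h$, we get for $n\ge\ell h$
\[
n^2Q_n^+\le Kh^2\Delta(h,\ell),\qquad\Delta(h,\ell):=\ell^2m_h^2+\sum_{j>h}j\norm{u_j}^2+\frac1\ell .
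\]
Since $e_n\to0$, we have $nu_n\to0$, and so $n\sigma_n\to0$ for fixed $h$. Therefore
\[
\limsup_{n\to\infty}n^2h^{-2}\norm{x_n-x_{n-h}}^2\le K\Delta(h,\ell).
\]

Step 2: Letting the lag grow. For fixed $h$ we have $nh^2H_n\to0$. Lemma \ref{lem:smooth} thus gives $\limsup_nn^2H_{2n}\le K\Delta(h,\ell)$. Let $h\to\infty$ and then $\ell\to\infty$. By Lemma \ref{lem:weak} the right side tends to zero, and \eqref{eq:quasi} gives $k^2H_k\to0$.

The remaining assertions of \eqref{eq:yz} follow from Lemma \ref{lem:weak} and the boundedness of $\{x_k\}$.
\end{proof}

\subsection{Faster Rates under Error Bounds}

To obtain the sharp exponent, we apply the error bound at $J_{hA}(x_k)$, with $h$ proportional to $k$. This point is used only in the analysis.

\begin{theorem}[Rates beyond $o(1/k^2)$]\label{thm:holder}
Let $A$ have an error bound of exponent $\gamma\in(0,1)$, and suppose that $p:=\gamma/(1-\gamma)<\min\{C,r-C\}$. Then there is $x_\infty\in S$ such that
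\[
\norm{x_k-x_\infty}+\norm{z_k-x_\infty}=O(k^{-p}),\qquad\norm{a_k}^2+\norm{x_k-x_{k-1}}^2=O(\rho_p(k)).
\]
\end{theorem}
\begin{proof}
Let $M_n:=1+\max_{1\le k\le n}k^p\norm{e_k}$ and $N_n:=1+\max_{1\le k\le n}k^pd_k$.

Step 1: Bounding $M_n$ by $N_n$. The function $\dist(\cdot,S)$ is convex, so \eqref{eq:y} gives
\begin{equation}\label{eq:disty}
\dist(y_{k+1},S)\le(1-C/t_k)\,\dist(y_k,S)+Cd_k/t_k .
\end{equation}
Since $p<C$, Proposition \ref{prop:chung} yields $\dist(y_k,S)\le KN_nk^{-p}$ for $1\le k\le n$. The same bound holds for $z_k$, which is a convex combination of $x_k$ and $y_k$. Put $\G_k:=r\,\dist(z_k,S)^2+\frac{bC}r\norm{e_k}^2$. Lemma \ref{lem:E}, with $x^*$ the projection of $z_k$ onto $S$, gives
\begin{equation}\label{eq:G}
\G_{k+1}\le\Big(1-\frac r{t_k}\Big)^2\G_k+\frac{2r^2}{t_k}\dist(z_k,S)^2 .
\end{equation}
Since $p<r$, Proposition \ref{prop:chung} with $\alpha=2r$ gives $\G_k\le KN_n^2k^{-2p}$ for $1\le k\le n$. Hence $M_n\le KN_n$.

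Step 2: Finding a nearby point with a small residual. Let $\tau:=\min\{b-p,1/2\}$, $\eps\in(0,1/2)$, $1/\eps\le k\le n$, and $h:=\lfloor\eps k\rfloor\ge\eps k/2$. By Lemma \ref{lem:osc} and \eqref{eq:y},
\[
\max_{0\le i\le h}\norm{x_k-x_{k-i}}+\sum_{j=k-h+1}^k\norm{u_j}\le R:=K\eps^\tau M_nk^{-p}.
\]
Let $x':=J_{hA}(x_k)$ and $w:=x_k-x'$, so that $w/h\in A(x')$. By monotonicity,
\[
\inner{w/h,x_j-x'}\le\inner{u_j-v_j,x_j-x'}\le\norm{u_j}\norm{x_j-x'}+\tfrac12\norm{x_{j-1}-x'}^2-\tfrac12\norm{x_j-x'}^2 .
\]
Summing over $k-h<j\le k$, we obtain
\[
\norm w^2-R\norm w\le R(\norm w+R)+\tfrac12(\norm w+R)^2-\tfrac12\norm w^2 .
\]
Thus $\norm w^2\le3R\norm w+\frac32R^2$, which implies $\norm w\le4R$.

Step 3: Closing the estimate. All the points $x'$ lie in one bounded set, because $\norm{x'-x^*}\le\norm{x_k-x^*}$ for $x^*\in S$. By \eqref{eq:eb} and the identity $\gamma(1+p)=p$,
\[
d_k\le4R+\kappa(4R/h)^\gamma\le\big(K\eps^\tau M_n+K_\eps M_n^\gamma\big)k^{-p}.
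\]
Since $M_n\ge1$, this also holds for $k<1/\eps$ after enlarging $K_\eps$. Step 1 now gives $M_n\le K\eps^\tau M_n+K_\eps M_n^\gamma$. Fix $\eps$ with $K\eps^\tau\le1/2$. Since $\gamma<1$, the sequence $M_n$ is bounded, that is, $\norm{e_k}=O(k^{-p})$.

Lemma \ref{lem:transfer} gives the rate of $H_k$. By \eqref{eq:y}, $\sum_{j\ge k}\norm{y_{j+1}-y_j}=O(k^{-p})$. So $y_k$, $x_k$ and $z_k$ converge strongly to one point at this rate. The limit lies in $S$ by Lemma \ref{lem:weak}.
\end{proof}

\begin{corollary}[Saturation]\label{cor:sat}
Let $r>1+2C$, and let $A$ have an error bound of exponent $\gamma\in(0,1)$ with $p=\gamma/(1-\gamma)\ne C$. Then $\norm{a_k}^2=O(k^{-2-2\min\{p,C\}})$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:holder} covers $p<C$. If $p>C$, then $\gamma(1+C)>C$, so we can choose $p'\in(0,C)$ with $\gamma(1+p')>C$. The error bound remains true for smaller exponents. Theorem \ref{thm:holder} with $p'$ therefore gives $d_k\le\kappa\norm{a_k}^\gamma=O(k^{-\gamma(1+p')})$. Proposition \ref{prop:chung}, applied to \eqref{eq:disty} and then to \eqref{eq:G}, gives $\dist(y_k,S)=O(k^{-C})$ and $\norm{e_k}=O(k^{-C})$. Now use Lemma \ref{lem:transfer} with the exponent $C$.
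\end{proof}

\section{Symplectic Proximal Point Algorithm with Arbitrary Parameters}

For $C>r$ the energy \eqref{eq:E} is indefinite, and we rely on \eqref{eq:H2} instead. The only troublesome term there is $\inner{a_{k+1},v_{k+1}}$. If $A=\partial\varphi$, this term is at least $\varphi(x_{k+1})-\varphi(x_k)$. In the next two theorems we construct non-negative numbers $f_k$ that satisfy the same inequality up to errors that can be absorbed.

\begin{theorem}[Rates for all parameters]\label{thm:all}
Let $r,C>0$ and $\gamma\in(0,1]$. Suppose that, for some $\kappa$,
\begin{equation}\label{eq:traj}
d_k\le\kappa\big(\norm{a_k}^\gamma+\norm{a_k}\big)\qquad\text{for all large }k.
\end{equation}
Let $\beta>0$ satisfy $\beta\le2+2c$ and $\beta(1-\gamma)\le1$, with at least one inequality strict. Then
\[
\norm{a_k}^2+\norm{x_k-x_{k-1}}^2=O(k^{-\beta}).
\]
If $\beta>2$, then $\norm{x_k-x_\infty}+\norm{z_k-x_\infty}=O(k^{1-\beta/2})$ for some $x_\infty\in S$.
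\end{theorem}

One may take $\beta=2+2c$ when $\gamma=1$, and some $\beta>2$ whenever $\gamma>1/2$. Condition \eqref{eq:traj} holds with $\gamma=1$ if $A$ is strongly monotone. It follows from \eqref{eq:eb} whenever $\{x_k\}$ is bounded, for example if $C\le r$ or if $A$ has bounded domain.

\begin{proof}
Step 1: A substitute for the objective function. Define
\[
f_k:=\min_{x^*\in S}\Big\{\inner{a_k,x_k-x^*}+k^{-1/2}\norm{x_k-x^*}^2\Big\}\ge0,\qquad\nu_k:=f_k/\sqrt k .
\]
The minimum is attained at some $x_k^*$ by strong convexity. Put $w_k:=x_k-x_k^*$. Monotonicity, and comparison with the projection of $x_k$ onto $S$, give respectively
\begin{equation}\label{eq:nu}
\norm{w_k}^2\le k\nu_k,\qquad\nu_k\le\norm{a_k}d_k/\sqrt k+d_k^2/k .
\end{equation}
Using $x_k^*$ as a candidate in the definition of $f_{k+1}$, we get
\begin{align*}
f_{k+1}&\le\inner{a_{k+1},w_k+v_{k+1}}+k^{-1/2}\norm{w_k+v_{k+1}}^2\\
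&\le f_k+\inner{a_{k+1},v_{k+1}}+q_k\sqrt{k\nu_k}+K\sqrt{\nu_kH_k}+KH_k/\sqrt k .
\end{align*}

Step 2: A Lyapunov inequality. Let $L_k:=H_k+2\lambda f_k/k$. Multiply the last inequality by $2\lambda/k$ and add \eqref{eq:H2}. Since $2\lambda q_k\sqrt{\nu_k/k}\le\frac12q_k^2+2\lambda^2\nu_k/k$ and $f_k/k^2\le\nu_k/k$, we obtain
\begin{equation}\label{eq:L}
L_{k+1}\le\Big(1-\frac{2+2c}k\Big)L_k+\frac Kk\Big(\nu_k+\sqrt{\nu_kL_k}+\frac{L_k}{\sqrt k}\Big).
\end{equation}

Step 3: Solving the recursion. For $M\ge1$, set
\[
M_k:=\max\{M,k^\beta L_k\},\qquad\bar L_k:=M_kk^{-\beta}\ge L_k,\qquad\delta_k:=M^{\gamma-1}k^{\beta(1-\gamma)-1}+k^{-1}\le2 .
\]
For large $k$, \eqref{eq:traj} gives $d_k^2/k\le K(\bar L_k^\gamma+\bar L_k)/k\le K\delta_k\bar L_k$. Hence $\nu_k\le K\delta_k^{1/2}\bar L_k$ by \eqref{eq:nu}, and the last parenthesis in \eqref{eq:L} is at most $K\delta_k^{1/4}\bar L_k$. It follows that, for large $k$,
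\[
M_{k+1}\le M_k\exp\Big(\frac1k\big(\beta-2-2c+K\delta_k^{1/4}\big)^+\Big),
\]
with $K$ independent of $M$. If $\beta(1-\gamma)<1$, then $\sum_k\delta_k^{1/4}/k<\infty$, so $M_k$ is bounded. Otherwise $\gamma<1$ and $\beta<2+2c$. In that case, a large $M$ makes the exponent zero for all large $k$, and $M_k$ is again bounded. Thus $H_k=O(k^{-\beta})$.

If $\beta>2$, then $\sum_{j>k}\norm{v_j}$ and $\norm{z_k-x_k}=t_k\norm{u_{k+1}}/r$ are both $O(k^{1-\beta/2})$. The limit lies in $S$ because the graph of $A$ is closed.
\end{proof}

For piecewise polyhedral operators, Proposition \ref{prop:robinson} gives \eqref{eq:traj} only once the residual is small. To prove that $a_k\to0$, we need a global inequality.

\begin{lemma}\label{lem:poly}
Let $A$ be piecewise polyhedral and $x^*\in S$. There is $K$ such that, for all $a\in A(x)$ and $a'\in A(x')$, with $w:=x+a$ and $w':=x'+a'$,
\[
|\inner{a'-a,x-x^*}|\le K\inner{a'-a,w'-w}^{1/2}\big(1+\norm a+\norm{w'-w}\big).
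\]
\end{lemma}
\begin{proof}
Step 1: Two points in one piece. Let $\Pi$ be one of the polyhedra forming the graph, and let $V$ be the linear span of $\Pi-\Pi$. The set $\Pi-\Pi$ is convex and symmetric, so every element of $V$ is a multiple of an element of $\Pi-\Pi$. Hence $\inner{\xi,\alpha}\ge0$ for all $(\xi,\alpha)\in V$. If also $(\xi_0,0)\in V$, then $\inner{\xi+s\xi_0,\alpha}\ge0$ for all real $s$, which forces $\inner{\xi_0,\alpha}=0$.

Consequently, for $(\xi,\alpha),(\xi',\alpha')\in V$, the number $\inner{\xi,\alpha'}$ is a well-defined bilinear function of $(\alpha,\alpha')$ alone. In finite dimension this gives $|\inner{\xi,\alpha'}|\le K\norm\alpha\norm{\alpha'}$. Take for $(\xi,\alpha)$ the difference between $(x,a)$ and a fixed point of $\Pi$, and take $\alpha'=a'-a$. We obtain
\begin{equation}\label{eq:piece}
|\inner{a'-a,x-x^*}|\le K\norm{a'-a}(1+\norm a)\qquad\forall(x,a),(x',a')\in\Pi .
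\end{equation}
One constant serves for all of the finitely many pieces.

Step 2: The general case. The images of the pieces under $(x,a)\mapsto x+a$ are polyhedra, and they cover $\hh$. So we can divide the segment $[w,w']$ at points $w=w^0,\dots,w^m=w'$ such that any two consecutive points lie in a common image. Write $w^j-w^{j-1}=s_j(w'-w)$, where $s_j>0$ and $\sum_js_j=1$. Put $x^j:=J_A(w^j)$ and $a^j:=w^j-x^j$. Consecutive pairs $(x^j,a^j)$ lie in a common piece, and both $\norm{x^j-x}$ and $\norm{a^j-a}$ are at most $\norm{w'-w}$. By \eqref{eq:piece},
\[
|\inner{a^j-a^{j-1},x-x^*}|\le K\norm{a^j-a^{j-1}}\big(1+\norm a+\norm{w'-w}\big).
\]
Firm nonexpansiveness gives $\norm{a^j-a^{j-1}}^2\le s_j\inner{a^j-a^{j-1},w'-w}$. By the Cauchy--Schwarz inequality, $\sum_j\norm{a^j-a^{j-1}}\le\inner{a'-a,w'-w}^{1/2}$. Summing over $j$ completes the proof.
\end{proof}

\begin{theorem}[Piecewise polyhedral operators]\label{thm:poly}
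Let $A$ be maximally monotone and piecewise polyhedral, with $S\ne\emptyset$. For all $r>0$, $C>0$ and $x_0$, there is $x_\infty\in S$ such that
\begin{gather*}
\norm{a_k}^2+\norm{x_k-x_{k-1}}^2=O\big(k^{-2-2\min\{r,C\}}\big),\\
\norm{x_k-x_\infty}+\norm{z_k-x_\infty}=O\big(k^{-\min\{r,C\}}\big).
\end{gather*}
\end{theorem}
\begin{proof}
Fix $x^*\in S$ and let $f_k:=\inner{a_k,x_k-x^*}\ge0$. Since $\norm{\tilde x_{k+1}-\tilde x_k}=\norm{v_k+\eta_k}\le K\sqrt{H_k}$, Lemma \ref{lem:poly} gives
\[
f_{k+1}-f_k-\inner{a_{k+1},v_{k+1}}=\inner{a_{k+1}-a_k,x_k-x^*}\le Kq_k\big(1+\sqrt{H_k}\big).
\]
After multiplication by $2\lambda/k$, the right side is at most $\frac12q_k^2+K(1+H_k)/k^2$. For $k\ge2$, put $L_k:=H_k+2\lambda f_k/(k-1)$. By \eqref{eq:H2}, for large $k$,
\[
L_{k+1}\le\Big(1-\frac{2+2c}k+\frac K{k^2}\Big)H_k+\frac{2\lambda}kf_k+\frac K{k^2}\le\Big(1-\frac1k\Big)L_k+\frac K{k^2}.
\]
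Thus $kL_{k+1}\le(k-1)L_k+K/k$, so $L_k=O(k^{-1}\log k)$ and $a_k\to0$. Proposition \ref{prop:robinson} now gives \eqref{eq:traj} with $\gamma=1$. Apply Theorem \ref{thm:all} with $\beta=2+2c$.
\end{proof}

When an objective function does exist, no error bound is needed.

\begin{theorem}[Convex minimization]\label{thm:convex}
Let $A=\partial\varphi$, where $\varphi$ is proper, convex and lower semicontinuous and has a minimizer. If $r\ge1$, then \eqref{eq:yz} holds for every $C>0$.
\end{theorem}
\begin{proof}
Let $x^*\in S$ and $f_k:=\varphi(x_k)-\varphi(x^*)$ for $k\ge1$. The subgradient inequality at $x_{k+1}$ gives
\begin{equation}\label{eq:f}
(k+1)f_{k+1}-kf_k\le k\inner{a_{k+1},u_{k+1}}-k\norm{a_{k+1}}^2+\inner{a_{k+1},x_{k+1}-x^*}.
\end{equation}
By \eqref{eq:quasi}, $n^2H_n\le K\sum_{n/2\le k\le n}kH_k$. So $\sum_kkH_k<\infty$ implies $k^2H_k\to0$.

Case 1: $C\le r$. The sequences $k\norm{u_k}^2$ and $\inner{a_k,x_k-x^*}$ are summable, and the iterates converge weakly. This is Lemma \ref{lem:weak} if $C<r$. If $C=r$, then $u_k=0$ and it is the classical property of the PPA \cite{rock}. Now \eqref{eq:f} and Young's inequality give $\sum_kk\norm{a_k}^2<\infty$. Hence $\sum_kkH_k<\infty$, and \eqref{eq:yz} follows.

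Case 2: $C>r$. Let $W_k:=t_k^2\norm{u_{k+1}}^2=b^2\norm{e_k}^2$. By \eqref{eq:rec}, $t_{k+1}u_{k+2}=ku_{k+1}+ba_{k+1}$. Therefore
\begin{equation}\label{eq:W}
W_{k+1}-W_k=-r(2k+r)\norm{u_{k+1}}^2-2|b|k\inner{a_{k+1},u_{k+1}}+b^2\norm{a_{k+1}}^2 .
\end{equation}
Define
\[
F_k:=kf_k+\frac{\E_k}{2C}+\frac{W_k}{2|b|}=kf_k+\frac r{2C}\norm{z_k-x^*}^2+\frac{r-1}{2r|b|}W_k\ge0 .
\]
Combining \eqref{eq:f}, \eqref{eq:W} and Lemma \ref{lem:E}, we get
\[
F_{k+1}-F_k\le-\frac{(r-1)(2k+r)}{2|b|}\norm{u_{k+1}}^2-\Big(k+\frac{1-|b|}2\Big)\norm{a_{k+1}}^2 .
\]
Thus $F_k$ converges, $z_k$ is bounded, and $\sum_kk\norm{a_k}^2<\infty$. The right side of \eqref{eq:W} is at most $-rk\norm{u_{k+1}}^2+Kk\norm{a_{k+1}}^2$, so $\sum_kk\norm{u_k}^2<\infty$ as well. Hence $k^2H_k\to0$. It follows that $W_k\to0$, $z_k-x_k\to0$, and $0\le kf_k\le k\inner{a_k,x_k-x^*}\to0$. So $\norm{z_k-x^*}$ converges, and Proposition \ref{prop:opial} applies.
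\end{proof}

\section{Worst-Case Examples}

We now show that the rates above are attained. Complex spaces are regarded as real Hilbert spaces.

\begin{lemma}\label{lem:scalar}
Let $0<C<r$, let $A$ be multiplication by $\mu$ on $\mathbb C$ with $\operatorname{Re}\mu\ge0$, and let $x_0=1$. With $w:=1/(1+\mu)$ and $\mathrm B$ the beta function,
\[
\tilde x_{k+1}=P_k(\mu):=\frac1{\mathrm B(1+C,b)}\int_0^1s^C(1-s)^{b-1}(1-s+sw)^k\,\dd s .
\]
Moreover, $|P_k(\mu)|\le1$, and $|P_k(i\omega)|\ge1/2$ for $0<\omega\le1/(2k)$. If $b<1+C$, there are $T,K>0$, depending only on $r$ and $C$, such that
\begin{equation}\label{eq:lower}
|P_k(i\omega)|\ge K^{-1}(\omega k)^{-b}\qquad\text{for }T/k\le\omega\le k^{-1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi:=1-s+sw$, and let $\mathbb E$ denote integration against $s^{C-1}(1-s)^{b-1}/\mathrm B(C,b)$. Then $P_k=\frac rC\mathbb E[s\phi^k]$. Integrating the derivative of $s^C(1-s)^b\phi^k$ over $[0,1]$ gives
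\[
\mathbb E\big[(C-rs)\phi^k+ks(w-\phi)\phi^{k-1}\big]=0 ,
\]
that is, $(k+r)P_k=kwP_{k-1}+r\,\mathbb E[\phi^k]$ for $k\ge1$. Also, $\mathbb E[\phi^{k+1}]=\mathbb E[\phi^k]-\frac Cr(1-w)P_k$. These are the recursions \eqref{eq:sppa} with $\tilde x_{k+1}=P_k$ and $z_k=\mathbb E[\phi^k]$, and the initial values agree. The first two bounds follow from $|\phi|\le1$ and, for $\mu=i\omega$, from $|\phi^k-1|\le k|w-1|\le k\omega$.

For \eqref{eq:lower}, let $\mu=i\omega$ with $1/k\le\omega\le1$, and substitute $s=1-\vartheta$:
\[
\mathrm B(1+C,b)P_k(i\omega)=w^k\int_0^1\vartheta^{b-1}(1-\vartheta)^C(1+i\omega\vartheta)^k\,\dd\vartheta .
\]
The integrand is holomorphic in the upper half-plane, and its singularity at $0$ is integrable. So we may integrate from $0$ to $i/\omega$ and then from $i/\omega$ to $1$. The first segment contributes
\[
w^k\Big(\frac i{\omega k}\Big)^b\int_0^ks^{b-1}\Big(1-\frac{is}{\omega k}\Big)^C\Big(1-\frac sk\Big)^k\dd s .
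\]
By dominated convergence, this integral tends to $\Gamma(b)$ as $\omega k\to\infty$. Also, $|w|^k\ge e^{-1/2}$ when $\omega^2k\le1$.

On the second segment, write $\vartheta=1-s+is/\omega$ with $s\in[0,1]$. Then $w(1+i\omega\vartheta)=1-s$, $|1-\vartheta|\le2s/\omega$, and $1/2\le|\vartheta|\le1+ks$. The contribution of this segment has modulus at most
\[
K\omega^{-1-C}\int_0^\infty s^C(1+ks)^be^{-ks}\,\dd s\le K(\omega k)^{-1-C}.
\]
Since $b<1+C$, the first contribution dominates once $\omega k$ is large.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\omega_j:=2^{-j}$ for $j\ge0$, and define the skew operator $A_0x:=(i\omega_jx^{(j)})_{j\ge0}$ on complex $\ell^2$.
\begin{enumerate}
\item[(i)] Let $A=A_0$ and $0<C<r$. For every positive sequence $\eps_k\to0$, there is $x_0$ for which $\eps_k^{-1}k^{\min\{2,1+b\}}\norm{a_k}^2$ is unbounded.
\item[(ii)] Let $A=A_0$, $r,C>0$ and $C>r-1$. There is $x_0$ for which $k^2\norm{a_k}^2$ is unbounded.
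\item[(iii)] Let $0<p<\min\{C,b\}$. There are an operator with an error bound of exponent $p/(1+p)$ and a point $x_0$ such that $\norm{a_k}^2\ge K^{-1}\rho_p(k)$ for all large $k$.
\item[(iv)] Let $\hh=\mathbb R$ and $x_0=1$. If $C<r$ and $A=I$, then $|a_k|^2\ge K^{-1}k^{-2-2C}$. If $C>r$ and $A$ is the normal cone of $(-\infty,0]$, then $|x_k-x_{k-1}|^2\ge K^{-1}k^{-2-2r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The map $T_k:x_0\mapsto a_k$ is bounded, linear and diagonal. The $j$th entry of $T_{k+1}$ has modulus at least $\omega_j|P_k(i\omega_j)|/\sqrt2$. Choosing $1/(4k)<\omega_j\le1/(2k)$ gives $\norm{T_{k+1}}\ge K^{-1}k^{-1}$. If $b<1$ and $k$ is large, choosing $k^{-1/2}/2<\omega_j\le k^{-1/2}$ in \eqref{eq:lower} gives $\norm{T_{k+1}}\ge K^{-1}k^{-(1+b)/2}$. The uniform boundedness principle proves (i).

(ii) For $C<r$ this follows from (i). Let $C\ge r$, and suppose that $k\norm{a_k}$ is bounded for every $x_0$. Then $\sup_kk\norm{T_k}<\infty$. Take for $x_0$ the $j$th unit vector. Then $\inner{a_k,x_k}=0$ and $\norm{x_k}=\norm{a_k}/\omega_j\to0$. If $C>r$, Lemma \ref{lem:E} with $x^*=0$ gives
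\[
C\norm{x_n}^2\ge\E_n\ge r-C\sum_{k=1}^n\norm{a_k}^2 .
\]
If $C=r$, then $\norm{x_n}^2=1-\sum_{k=1}^n\norm{a_k}^2$ directly. In both cases, $\sum_k\norm{a_k}^2\ge r/C$ for every $j$. However, for fixed $k$, the nonzero entry of $a_k$ is a polynomial in $1/(1+i\omega_j)$ that vanishes at $1$, so it tends to zero as $j\to\infty$. By dominated convergence, $\sum_k\norm{a_k}^2\to0$ as $j\to\infty$. This is a contradiction.

(iii) Let $\Omega:=\{x:|x^{(j)}|\le\omega_j^p\ \forall j\}$ and $A:=A_0+N_\Omega$, where $N_\Omega$ is the normal cone. This operator is maximally monotone, because $A_0$ is monotone and continuous on the whole space. Each coordinate of an element of $N_\Omega(x)$ is a real multiple of $x^{(j)}$. So $N_\Omega(x)$ is orthogonal to $A_0x$. Hence $\norm a\ge\norm{A_0x}$ for all $a\in A(x)$, and $S=\{0\}$. For every $\delta>0$,
\[
\norm x^2\le\delta^{-2}\norm a^2+\sum_{\omega_j<\delta}\omega_j^{2p}\le\delta^{-2}\norm a^2+K\delta^{2p}.
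\]
For $a\neq0$, the choice $\delta=\norm a^{1/(1+p)}$ proves the error bound.

Take $x_0=(\omega_j^p)_{j\ge0}$. Since $|P_k|\le1$, the iterates $x_k$ for $A_0$ stay in $\Omega$. They are therefore also the iterates for $A$, and
\[
\norm{a_{k+1}}^2\ge\frac12\sum_j\omega_j^{2+2p}|P_k(i\omega_j)|^2 .
\]
The term with $1/(4k)<\omega_j\le1/(2k)$ is at least $K^{-1}k^{-2-2p}$, which settles the case $b>1+p$. If $b\le1+p$, then $b<1+C$, and \eqref{eq:lower} bounds the sum from below by
\[
K^{-1}k^{-2b}\sum_{T/k\le\omega_j\le k^{-1/2}}\omega_j^{2(1+p-b)} .
\]
This has order $k^{-2b}\log k$ if $b=1+p$, and order $k^{-1-p-b}$ if $b<1+p$.

(iv) For $A=I$ we have $a_{k+1}=P_k(1)/2$. The integrand in Lemma \ref{lem:scalar} is positive, and restricting it to $s\le1/(2k)$ gives the bound. For the normal cone, $x_1=0$ and $u_2=b/t_1<0$. By induction, $x_k\le0$, $u_{k+1}<0$, $a_{k+1}=0$ and $u_{k+2}=ku_{k+1}/(k+1+r)$ for all $k\ge1$. So $|v_{k+1}|=|u_{k+1}|$ is a positive multiple of $\Gamma(k)/\Gamma(k+1+r)$, which has order $k^{-1-r}$.
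\end{proof}

\section{Conclusion and Discussion}

The SPPA has the rate $o(1/k^2)$ on all maximally monotone operators exactly when $C\le r-1$. Under an error bound it is faster, and the two parameters play different roles: $C$ sets the largest attainable exponent, while $r-C$ suppresses oscillation. This agrees with the observation in \cite{yz} that increasing $C$ and $r$ helps. Theorem \ref{thm:poly} also accounts for the convergence seen there on LASSO with $C$ far above $r-1$. For $C<r$, exponential convergence fails even for $A=I$.

Two questions remain. Our rates are asymptotic, with constants that depend on the instance, so they do not identify the best $C$ for a given iteration budget. Also, for $\gamma<1$ and $p\ge\min\{C,r-C\}$, we have upper bounds from Theorem \ref{thm:all} and from Theorem \ref{thm:holder} with a smaller exponent. We have not shown that these bounds are sharp, except where they reach the saturation order $k^{-2-2C}$, as in Corollary \ref{cor:sat}.

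\end{document}
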